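# On Taking Roots in Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hash family is $(r,cr,p_1,p_2)$-sensitive if points within distance $r$ collide with probability at least $p_1$, and points more than $cr$ apart collide with probability at most $p_2$. Concatenation raises both probabilities to an integer power. Ahle (2020) showed that such a family gives sublinear near neighbour search on $n$ points whenever the probabilities exceed $1/n$. We ask whether concatenation can be reversed, and how much a family can gain from having tiny probabilities in the first place.

We show that *LSH families have roots, in arbitrary metric spaces*. For every integer $j$, an $(r,cr,p_1,p_2)$-sensitive family, even an asymmetric one, implies the existence of an ordinary $(r/j,\,(c+2)r,\,p_1^{2/j}/8,\,p_2/p_1)$-sensitive family.

Thus tiny probabilities gain at most a factor $O(\log 1/p_1)$ in approximation over constant ones. A norm that has a family with $p_2\le p_1/2$ embeds into $\ell_{1-\varepsilon}$ with distortion $O(c\log(2/p_1)/\varepsilon)$. This is exponentially better in $p_1$ than what the sketching theorem of Andoni, Krauthgamer and Razenshteyn gives directly. Their linear trade-off between sketch size and approximation also extends from norms to general metrics.

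The logarithm is necessary in general metrics. We construct a norm in which it is necessary up to a factor $\sqrt{\log\log 1/p_1}$.

## 1 Introduction

Locality-Sensitive Hashing (LSH) [13] reduces near neighbour search to the design of a random partition. In the $(r,cr)$-near neighbour problem we store $n$ points. Given a query within distance $r$ of one of them, we must return one within distance $cr$. An $(r,cr,p_1,p_2)$-sensitive family solves this with about $n^\rho/p_1$ hash tables, where $\rho=\frac{\log 1/p_1}{\log 1/p_2}$.

Ahle [1] pointed out that good families often have very small $p_1$, and his High-Low tables reduce the count to $n^\rho/p_1^{1-\rho}$. This is sublinear down to $p_1=1/n$. Below that, even a single hash function is too selective, and one would like to evaluate it *less than once*.

This suggests two questions. Can one take a root of a hash family? And must a good family have small probabilities, or is there always a comparable one with $p_1=0.999$?

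We prove that a $j$-th root always exists, at the price of a factor $O(j)$ in the approximation (Theorem 1). As an example, take $p_1=n^{-2}$ and $p_2=n^{-4}$. The usual construction needs $n^2$ tables, which is far worse than a linear scan. The root with $j=16$ has probabilities $n^{-1/4}/8$ and $n^{-2}$. It needs $O(n^{1/4})$ tables and has approximation $16(c+2)$.

With $j=O(\log 1/p_1)$ the probabilities become constant. So the whole range $p_1>1/n$ opened up by High-Low tables is worth at most a factor $O(\log n)$ in approximation.

For norms one might expect the answer to be $\sqrt{\log n}$. We prove that upper bound for $\ell_q$ with $2\le q<\infty$, and John's theorem gives it for every norm of dimension $O(\log n)$. In general, however, it is false. We construct a norm in which small probabilities gain a factor $\Omega(\log n/\sqrt{\log\log n})$ (Theorem 2).

The root comes from a random walk. Take $j$ steps of length $r/j$, and condition the hash function on making the two endpoints collide. The conditioning costs $\log 1/p_1$ in relative entropy, so some step carries only a $1/j$ fraction of that cost. The two points of this step then hold similar beliefs about the bucket in which the collision happened. We let each point hash to a sample from its belief.

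The theorem has two limitations. It is an existence result, and we do not bound the time needed to sample or evaluate the new functions. It also says nothing when $(c+2)r$ exceeds the diameter of the space, as happens for sets of very low Jaccard similarity.

### 1.1 Related Work

Chierichetti and Kumar [11] proved that, up to scaling, the transformations of collision probabilities that preserve LSH are the probability generating functions. Exact roots therefore do not exist in general, and we avoid this obstruction by moving the radii. On the sphere, Andoni et al. [2] showed that approaching the optimal $\rho$ forces small probabilities. Our question concerns arbitrary spaces and the approximation factor itself.

The closest work is by Andoni, Krauthgamer and Razenshteyn [5], building on [3]. They show that a norm with a $b$-bit protocol for the $(r,cr)$ gap problem embeds into $\ell_{1-\varepsilon}$ with distortion $O(bc/\varepsilon)$. It hence has constant-size sketches with approximation $O(bc)$. Their reduction adds vectors, and the embedding statement fails for general metrics [14]. Turning an LSH family into a sketch takes about $1/p_1$ hash values, so their theorem gives distortion about $c/p_1$. We replace $1/p_1$ by $\log(2/p_1)$, and we prove the sketching consequence without any linear structure. For the particular case of expanders, a linear trade-off appears in [4].

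When $p_2=0$, an LSH family is a low-diameter decomposition, and related statements are known. Conroy and Filtser [12] turn a cover in which each point lies in $k$ clusters, and each small ball lies inside some cluster, into a padded decomposition with loss $O(\log k)$. We assume only that *pairs* stay together, and our buckets may have unbounded diameter.

The proof uses several known ideas. Finding one good step in a long walk appears in [7], and the related log-convexity of collision probabilities in [18]. Sağlam [20] conditions a reversible walk and applies the chain rule in both time directions. Our bound for far points resembles the cut-and-paste argument of [9], and the rounding follows [8].

We leave open for which spaces the roots can be evaluated efficiently, and whether the factor $\sqrt{\log\log 1/p_1}$ can be removed for norms.

## 2 Preliminaries

Logarithms are natural. An *asymmetric family* on a metric space $X$ is a distribution $H$ over pairs $(h,g)$ of functions from $X$ to a set of labels. It is $(r_1,r_2,p_1,p_2)$-sensitive if

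- $\Pr[h(x)=g(y)]\ge p_1$ whenever $\operatorname{dist}(x,y)\le r_1$, and
- $\Pr[h(x)=g(y)]\le p_2$ whenever $\operatorname{dist}(x,y)>r_2$.

Ordinary LSH is the *symmetric* case $h=g$. We always assume $p_1>0$. Concatenating $k$ independent samples gives probabilities $p_1^k$ and $p_2^k$.

A symmetric family with $p_2\le1/n$ needs no concatenation. With $\lceil5/p_1\rceil$ independent tables, a close point is found with probability at least 99%, and each table returns at most one far point in expectation.

The *affinity* of two probability distributions is $A(Q,Q')=\sum_w\sqrt{Q(w)Q'(w)}$, with an integral in the case of densities. Correlated sampling [10,16] gives a single random map $\Phi$ from distributions to labels such that, for all $Q,Q'$,

$$\phi\big(A(Q,Q')\big)\le\Pr[\Phi(Q)=\Phi(Q')]\le A(Q,Q'),\qquad \phi(a)=\max\Big\{\frac{a^2}4,\;1-\sqrt{8(1-a)}\Big\}.\tag{1}$$

This is Lemma 1 in the Appendix. The function $\phi$ is increasing and convex on $[0,1]$.

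## 3 Roots from Conditioned Walks

We attach to each point a distribution over the buckets of the original family, and hash that distribution with $\Phi$. We first make this work for an average close pair, and then use the minimax theorem.

**Theorem 1.** *Let $X$ be a finite or countable metric space with an $(r_1,r_2,p_1,p_2)$-sensitive family $H$, possibly asymmetric. For every integer $j\ge1$ there is a symmetric family on $X$ with the following properties:*

- *Points within distance $r_1/j$ collide with probability at least*
$$\max\Big\{\tfrac18\,p_1^{2/j},\;\;1-6\sqrt{\tfrac1j\log\tfrac1{p_1}}\Big\}.$$
- *Points more than $r_2+2r_1$ apart collide with probability at most $p_2/p_1$.*

Note that $p_2/p_1=p_2^{1-\rho}$, which is at most $p_2^{1/j}$ once $j\ge1/(1-\rho)$.

*Proof.* Assume first that $X$ is finite. Only the pattern of equalities between labels matters, so we may take the label set and the support of $H$ to be finite. Call an ordered pair *close* if its distance is at most $r_1/j$, allowing $x=y$. Call it *far* if its distance exceeds $r_2+2r_1$.

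**The walk.** Fix a probability distribution $\mu$ on close pairs with $\mu(x,y)=\mu(y,x)$. Let $\pi$ be its marginal, and put $M(x,y)=\mu(x,y)/\pi(x)$ on the support of $\pi$. The stationary walk $Z=(Z_0,\dots,Z_j)$ has law

$$P(z)=\pi(z_0)\prod_{t<j}M(z_t,z_{t+1})=\pi(z_j)\prod_{t<j}M(z_{t+1},z_t).$$

Let $G$ be the set of walks of diameter at most $r_1$, and let $\gamma=P(G)$. Here $\gamma=1$ by the triangle inequality. We keep $\gamma$ in the formulas for use in Corollary 3.

Draw $Z$ from $P$ conditioned on $G$. Then draw $(h,g)$ from $H$ conditioned on $h(Z_0)=g(Z_j)$, and put $W=(h,g,h(Z_0))$. Let $R$ be the joint law of $(Z,W)$. For $w=(h,g,\ell)$ we have

$$R(z,w)\le\frac{P(z)\,H(h,g)}{\gamma\,p_1}\;\mathbf 1[z\in G]\;\mathbf 1[h(z_0)=\ell]\;\mathbf 1[g(z_j)=\ell].\tag{2}$$

For $0\le t\le j$ and $\pi(x)>0$, define

$$Q_{t,x}(w)=\frac{\gamma\,R(Z_t=x,\,W=w)}{\pi(x)}.$$

These numbers sum to $P(G\mid Z_t=x)\le1$. We put the remaining mass on a symbol $\bot_x$ private to $x$, so that $Q_{t,x}$ is a probability distribution. If $\pi(x)=0$, all the mass goes to $\bot_x$.

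**Far pairs.** We claim that

$$A(Q_{t,x},Q_{u,y})\le p_2/p_1\qquad\text{for all far }(x,y)\text{ and all }t,u.\tag{3}$$

The private symbols contribute nothing, so we may assume $\pi(x),\pi(y)>0$. For $w=(h,g,\ell)$ let

$$\begin{aligned}
a_{t,x}(w)&=P\big(h(Z_0)=\ell,\ \operatorname{dist}(Z_0,x)\le r_1\mid Z_t=x\big),\\
b_{t,x}(w)&=P\big(g(Z_j)=\ell,\ \operatorname{dist}(Z_j,x)\le r_1\mid Z_t=x\big).
\end{aligned}$$

Under $P$ the two endpoints are independent given $Z_t$. So (2) gives $Q_{t,x}(w)\le H(h,g)\,a_{t,x}(w)\,b_{t,x}(w)/p_1$. We pair the $a$ of each point with the $b$ of the other and apply Cauchy–Schwarz:

$$A(Q_{t,x},Q_{u,y})\le\frac1{p_1}\Big(\sum_wH(h,g)\,a_{t,x}(w)\,b_{u,y}(w)\Big)^{1/2}\Big(\sum_wH(h,g)\,a_{u,y}(w)\,b_{t,x}(w)\Big)^{1/2}.$$

The first sum is a combination, with nonnegative weights of total at most one, of probabilities $\Pr_H[h(x')=g(y')]$. In each of them $x'$ is within $r_1$ of $x$ and $y'$ is within $r_1$ of $y$, so $\operatorname{dist}(x',y')>r_2$. The sum is therefore at most $p_2$. The same holds for the second sum, which proves (3).

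**Close pairs.** Put $s=\log\frac1{\gamma p_1}$. Write

$$R_t^+(y\mid x,w)=R(Z_{t+1}=y\mid Z_t=x,W=w),\qquad R_t^-(x\mid y,w)=R(Z_t=x\mid Z_{t+1}=y,W=w),$$

taking these to be zero when the condition has probability zero. The forward and backward costs of step $t$ are

$$D_t^+=\mathbb E_R\log\frac{R_t^+(Z_{t+1}\mid Z_t,W)}{M(Z_t,Z_{t+1})},\qquad D_t^-=\mathbb E_R\log\frac{R_t^-(Z_t\mid Z_{t+1},W)}{M(Z_{t+1},Z_t)}.$$

The measure

$$R'(z,w)=\pi(z_0)\,H(h,g)\,\mathbf 1[h(z_0)=\ell]\prod_{t<j}R_t^+(z_{t+1}\mid z_t,w)$$

has total mass at most one, so $\mathbb E_R\log(R'/R)\le0$ by Jensen's inequality. On the support of $R$, (2) gives

$$\frac{R'(z,w)}{R(z,w)}\ge e^{-s}\prod_{t<j}\frac{R_t^+(z_{t+1}\mid z_t,w)}{M(z_t,z_{t+1})}.$$

Hence $\sum_tD_t^+\le s$. Starting instead from $\pi(z_j)H(h,g)\mathbf 1[g(z_j)=\ell]$, and using the second formula for $P$, we get $\sum_tD_t^-\le s$. We can therefore fix $t<j$ with $D_t^++D_t^-\le2s/j$.

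For $(x,y,w)$ in the support of $(Z_t,Z_{t+1},W)$, the definitions give

$$\frac{\mu(x,y)\sqrt{Q_{t,x}(w)\,Q_{t+1,y}(w)}}{R(Z_t=x,Z_{t+1}=y,W=w)}=\gamma\sqrt{\frac{M(x,y)}{R_t^+(y\mid x,w)}\cdot\frac{M(y,x)}{R_t^-(x\mid y,w)}}.$$

We take expectations under $R$ and apply Jensen's inequality to the right-hand side:

$$\mathbb E_{(x,y)\sim\mu}\,A(Q_{t,x},Q_{t+1,y})\ \ge\ \gamma\,e^{-(D_t^++D_t^-)/2}\ \ge\ \gamma\,(\gamma p_1)^{1/j}.\tag{4}$$

As $\gamma=1$, the last expression equals $\beta:=p_1^{1/j}$.

**From average to worst case.** Let $f_0(x)=\Phi(Q_{t,x})$ and $f_1(x)=\Phi(Q_{t+1,x})$. By (1) and (3),

$$\Pr[f_i(x)=f_{i'}(y)]\le p_2/p_1\qquad\text{for all far }(x,y)\text{ and all }i,i'\in\{0,1\}.\tag{5}$$

By (1), (4) and the convexity of $\phi$, we also have $\mathbb E_\mu\Pr[f_0(x)=f_1(y)]\ge\phi(\beta)$.

The same can be achieved when $\mu$ is not symmetric. We apply the construction to its symmetrization, and swap $f_0$ and $f_1$ with probability $1/2$.

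Up to relabelling, the distributions over pairs $(f_0,f_1)$ satisfying (5) form a polytope. By the minimax theorem, one of them satisfies

$$\Pr[f_0(x)=f_1(y)]\ge\phi(\beta)\qquad\text{for every close }(x,y).$$

**Symmetry.** Give each point an independent uniform bit $i(x)$, and let $f(x)=f_{i(x)}(x)$. Far pairs collide with probability at most $p_2/p_1$ by (5).

Let $x\ne y$ be close. If their bits differ, they collide with probability at least $\phi(\beta)$. If both bits equal $i$, then $f_i(x)=f_{1-i}(y)=f_i(y)$ with probability at least $2\phi(\beta)-1$, because $(y,y)$ is close too. So the collision probability is at least

$$\max\{\phi(\beta)/2,\ 2\phi(\beta)-1\}\ \ge\ \max\big\{\beta^2/8,\ 1-\sqrt{32(1-\beta)}\big\}.$$

Since $1-\beta\le\frac1j\log\frac1{p_1}$, this proves the finite case.

If $X$ is countable, apply the finite case to an increasing sequence of finite sets exhausting $X$, leaving the other points as singletons. The equivalence relations on $X$ form a compact subset of $\{0,1\}^{X\times X}$, so a subsequence of the resulting distributions converges weakly. Every collision probability converges along this subsequence, and the limit is the required family. ∎

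For a finite-dimensional normed space, we apply the theorem to a fine grid and round each point to the grid. This moves the radii by an arbitrarily small amount, and the resulting functions are constant on grid cells. Below, a *space* is either such a normed space or a finite or countable metric space. In a normed space, a family for one radius gives a family for every radius by scaling.

The first consequence removes $p_1$ from the number of tables.

**Corollary 1.** *Suppose a space has an $(r,cr,p_1,p_2)$-sensitive family, possibly asymmetric, for every $r$, where $p_2<p_1<1$. Let $n\ge2$ and $0<\varepsilon\le1$. Then the $(r,Cr)$-near neighbour problem has a data-independent LSH solution with:*

- *Approximation: $C=O\big(c+\frac c\varepsilon\big(\frac\rho{1-\rho}+\frac{\log1/p_1}{\log n}\big)\big)$.*
- *Query cost: $O(n^\varepsilon)$ evaluations of the new family, table lookups and distance computations, in expectation.*
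- *Space: $O(n^{1+\varepsilon})$ table entries.*
- *Success probability: 99%.*

*Proof.* Let $k$ be the least positive integer with $(p_2/p_1)^k\le1/n$. Then $k\log\frac1{p_1}\le\log\frac1{p_1}+\frac\rho{1-\rho}\log n$. Put $j=\lceil2k\log(1/p_1)/(\varepsilon\log n)\rceil$. Concatenate the family for radius $jr$ a total of $k$ times and take its $j$-th root. The result is $(r,\,O(jc)r,\,n^{-\varepsilon}/8,\,1/n)$-sensitive, and we use it as in Section 2. ∎

The corollary also applies to asymmetric filters, as in [6]. Suppose each point is stored in at most $u$ lists and each query reads at most $v$ lists. Suppose also that the expected number of shared lists is at least $1/2$ within distance $r$, and at most $n^{-\delta}$ beyond distance $cr$.

Let $h$ and $g$ pick one of their $u$ and $v$ slots independently at random, with empty slots never colliding. This gives $p_1=1/(2uv)$ and $p_2=n^{-\delta}/(uv)$. For $u,v\le n^{O(1)}$ and large $n$ we get $C=O(c/(\varepsilon\delta))$. So a barely sublinear filter scheme with any polynomial space implies classical LSH with $O(n^\varepsilon)$ tables, at a constant loss in approximation.

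**Corollary 2.**

1. *An $(r,cr,p_1,p_2)$-sensitive family with $p_2\le p_1/2$, possibly asymmetric, implies a symmetric $(r/j,\,(c+3)r,\,0.999,\,1/2)$-sensitive family on the same space, with $j=O(\log(2/p_1))$.*
2. *The same conclusion holds with $j=O(b)$ if a public-coin two-way protocol distinguishes distance at most $r$ from distance greater than $cr$, using $b$ bits and with error at most $1/3$.*
3. *A finite-dimensional normed space satisfying the hypothesis of part 1 embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(c\log(2/p_1)/\varepsilon)$, for every $0<\varepsilon<1/3$.*

*Proof.* Part 1 is the second lower bound in Theorem 1.

For part 2 we guess the transcript. Assume all transcripts have $b$ bits and end with the answer. Sample the public coins and a uniform $\tau\in\{0,1\}^b$. Let $h(x)=0$ if $\tau$ answers "near" and Alice's messages in $\tau$ are consistent with $x$, and let $h(x)=1$ otherwise. Define $g(y)\in\{0,2\}$ in the same way for Bob. The collision probability is $2^{-b}$ times the probability of answering "near". So part 1 applies with $p_1=\frac23\cdot2^{-b}$.

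For part 3 we use [5, Theorem 1.2]. It states that a finite-dimensional norm with sketches of size $b$, approximation $D$ and success probability 90% embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(bD/\varepsilon)$. Concatenate five functions from part 1 and map the label to five random bits. Testing these bits for equality is such a sketch, with $b=5$ and $D=O(c\log(2/p_1))$. ∎

When random walks move slowly, roots are cheaper.

**Corollary 3.** *If $X\subset\ell_q$ with $2\le q<\infty$, then the first property in Theorem 1 may be replaced by the following: points within distance $r_1/(C_q\sqrt j)$ collide with probability at least $p_1^{2/j}/128$. Here $C_q$ depends only on $q$.*

*Proof.* The space $\ell_q$ has maximal Markov type 2 [17]. That is, there is a constant $K_q$ such that every stationary reversible chain on a finite subset satisfies

$$\mathbb E\max_{t\le j}\|Z_t-Z_0\|^2\le K_q\,j\;\mathbb E\|Z_1-Z_0\|^2.$$

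In the proof of Theorem 1, call a pair close if its distance is at most $r_1/\sqrt{8K_qj}$. By Markov's inequality the walk stays within $r_1/2$ of $Z_0$ with probability at least $1/2$, so $\gamma\ge1/2$. By (4), the rest of the proof applies with $\beta=p_1^{1/j}/4$. ∎

## 4 Spaces That Need Small Probabilities

In general metrics the logarithm in Corollary 2 is necessary. Every $N$-point space has an $(r,r,1/N,0)$-sensitive family for every $r$: split the pairs within distance $r$ into $N$ matchings and choose one at random.

Now take a bounded-degree regular expander on $N$ vertices with spectral gap at least $1/2$. Suppose it has a symmetric $(1,C,0.999,1/2)$-sensitive family, with $C$ a sufficiently small multiple of $\log N$. Colour the buckets randomly with two colours. The resulting cut separates a random edge with probability at most $0.0005$, and a random pair with probability at least $1/8$. This contradicts the spectral gap.

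For norms the loss is almost as large.

**Theorem 2.** *For every sufficiently large $d$ there is a norm on $\mathbb R^d$ with the following properties:*

- *It has a symmetric $(1,O(1),p_1,p_1^2)$-sensitive family with $\log(1/p_1)=\Theta(\sqrt{d\log d})$.*
- *Every $(1,c,p_1,p_2)$-sensitive family with $p_2\le p_1/2$, even an asymmetric one, has $c\log(2/p_1)=\Omega(\sqrt d)$.*

Take $d$ to be a small multiple of $\log^2n/\log\log n$, so that the first family has $p_1^2>1/n$. With High-Low tables it gives constant approximation using $O(n^{3/4})$ tables. Every family with constant probabilities $p_1>p_2$ has approximation $\Omega(\log n/\sqrt{\log\log n})$, as one sees by concatenating it a constant number of times and applying the second property.

*Proof.* Let $\sigma_1,\dots,\sigma_m\in\{-1,1\}^d$, with $m=d^{O(1)}$, be such that a uniformly random $\sigma_i$ has 4-wise independent uniform coordinates. Put $T=\lceil\sqrt{d/\log d}\,\rceil$ and

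$$U=\operatorname{conv}\{\pm\sigma_1,\dots,\pm\sigma_m\},\qquad K=\{v:\|v\|_\infty\le2,\ \|v\|_2^2\le d/T\}.$$

Our norm $\|\cdot\|$ has unit ball $B=U+K$. Since $U\subseteq B\subseteq[-3,3]^d$, we have

$$\|\sigma_i\|\le1\quad\text{and}\quad\|\sqrt d\,e_k\|\ge\sqrt d/3\qquad\text{for all }i,k.\tag{6}$$

**The hash family.** We first cover $B$ by Maurey's sampling argument [19]. Let $\mathcal N\subseteq U$ be the set of averages of $T$ vectors from $\{\pm\sigma_i\}$, with repetitions allowed, so $|\mathcal N|\le(2m)^T$. Any $u\in U$ is the mean of a distribution on $\{\pm\sigma_i\}$. The average $a$ of $T$ independent samples from it satisfies $\mathbb E\|a-u\|_2^2\le d/T$ and $\|a-u\|_\infty\le2$. Hence $U\subseteq\mathcal N+K$, and $B\subseteq\mathcal N+2K$.

Lemma 2 in the Appendix gives a symmetric family $f$ and absolute constants $c_1,c_2>0$ such that, for every $\lambda\ge5$,

$$\Pr[f(x)=f(y)]\ \begin{cases}\ \ge\frac14e^{-8c_1d/T}&\text{if }x-y\in2K,\\[2pt] \ \le e^{-c_2\lambda^2d/T}&\text{if }x-y\notin\lambda K.\end{cases}$$

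Choose $a\in\mathcal N$ uniformly, and let $h(x)=f(x-a)$ and $g(y)=f(y)$.

If $\|x-y\|\le1$, some $a$ has $x-a-y\in2K$. The collision probability is then at least $e^{-8c_1d/T}/(4|\mathcal N|)$. Since $\log|\mathcal N|=O(T\log d)=O(d/T)$, this is at least $e^{-s}$, where $s=c_3d/T$ for a suitable constant $c_3$.

If $\|x-y\|>\lambda+1$, then for every $a$ the vector $x-a-y$ lies outside $\lambda B\supseteq\lambda K$. For a large enough constant $\lambda$, the collision probability is at most $e^{-7s}$.

Theorem 1 with $j=1$ now gives a symmetric family. Its near probability is at least $e^{-2s}/8\ge e^{-3s}$, and its far probability is at most $e^{-6s}$. After rescaling, this is the first property with $p_1=e^{-3s}$.

**The lower bound.** By Corollary 2 and scaling, a family as in the second property gives a symmetric $(1,C,0.999,1/2)$-sensitive family with $C=O(c\log(2/p_1))$. Its functions are constant on the cells of a grid. It suffices to show $C\ge\sqrt d/3$, so suppose not.

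Let $\Lambda$ be a large cube, and let $S$ range over the finitely many nonempty intersections of buckets with $\Lambda$. Define

$$\psi(v)=\frac1{\operatorname{vol}\Lambda}\;\mathbb E\sum_S\operatorname{vol}\big(S\cap(S-v)\big).$$

This is the probability, for uniform $x\in\Lambda$, that $x+v$ lies in $\Lambda$ and collides with $x$. For large enough $\Lambda$, (6) gives

$$\psi(\sqrt d\,e_k)\le\tfrac12,\qquad\psi(\tau\sigma_i)\ge0.998\quad\text{for all }\tau\in[0,1].$$

By Plancherel's theorem, $\psi(v)=\int\cos\langle\xi,v\rangle\,d\nu(\xi)$, where $\nu$ is the probability measure with density proportional to $\mathbb E\sum_S|\widehat{\mathbf 1_S}|^2$. Integrating Lemma 3 of the Appendix against $\nu$ gives

$$\frac12\le\frac1d\sum_{k=1}^d\big(1-\psi(\sqrt d\,e_k)\big)\le\frac{75}m\sum_{i=1}^m\int_0^1\big(1-\psi(\tau\sigma_i)\big)\,d\tau\le0.15,$$

a contradiction. ∎

## Appendix

The first lemma is standard, and we include its proof for completeness.

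**Lemma 1.** *There is a random map $\Phi$, on probability distributions over a finite set or on probability densities over $\mathbb R^d$, that satisfies (1).*

*Proof.* Let $\Omega$ be the underlying set, with counting or Lebesgue measure. Take a unit-rate Poisson process of triples $(w,u,\tau)\in\Omega\times(0,\infty)^2$. Let $\Phi(Q)$ be the triple with least $\tau$ among those with $u\le Q(w)$.

We have $\Phi(Q)=\Phi(Q')$ exactly when the first triple below $\max(Q,Q')$ also lies below $\min(Q,Q')$. If $\delta$ is the total variation distance between $Q$ and $Q'$, these two functions have mass $1+\delta$ and $1-\delta$. So the collision probability is $\frac{1-\delta}{1+\delta}$.

Write $a=A(Q,Q')$. Since $\sqrt{QQ'}\ge\min(Q,Q')$, we have $a\ge1-\delta$, which gives the upper bound. Cauchy–Schwarz applied to $\sqrt{\min(Q,Q')}\sqrt{\max(Q,Q')}$ gives $a^2\le1-\delta^2$. Therefore

$$\frac{1-\delta}{1+\delta}=\frac{1-\delta^2}{(1+\delta)^2}\ge\frac{a^2}4,\qquad\frac{1-\delta}{1+\delta}\ge1-2\sqrt{1-a^2}\ge1-\sqrt{8(1-a)}.\qquad∎$$

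The next lemma rounds with a compactly supported product density, an idea taken from [15].

**Lemma 2.** *There are absolute constants $c_1,c_2>0$ and, for every $d$, a symmetric family on $\mathbb R^d$ whose collision probability for two points with difference $v$ is:*

- *at least $\frac14e^{-2c_1\|v\|_2^2}$ if $\|v\|_\infty\le4$,*
- *at most $e^{-c_2\|v\|_2^2}$ for all $v$,*
- *zero if $\|v\|_\infty\ge10$.*

*Proof.* Let $\theta(z)$ be the positive multiple of $\max\{5-|z|,0\}$ with $\int\theta^2=1$, and let $\alpha(u)=\int\theta(z)\theta(z+u)\,dz$. The function $\alpha$ is continuous, lies strictly between 0 and 1 for $0<|u|<10$, and vanishes for $|u|\ge10$. As $u\to0$,

$$\frac{1-\alpha(u)}{u^2}=\frac12\int\Big(\frac{\theta(z+u)-\theta(z)}u\Big)^2dz\ \longrightarrow\ \frac12\int(\theta')^2\in(0,\infty).$$

So $-u^{-2}\log\alpha(u)$ extends to a positive continuous function on $(-10,10)$ that tends to infinity at both ends. Let $c_2$ be its minimum, and let $c_1$ be its maximum on $[-4,4]$.

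Hash $x$ by applying $\Phi$ to the density $z\mapsto\prod_k\theta(z_k-x_k)^2$. Two such densities have affinity $\prod_k\alpha(v_k)$, and the three claims follow from (1). ∎

**Lemma 3.** *Let $\sigma\in\{-1,1\}^d$ have 4-wise independent uniform coordinates, and let $\tau$ be independent of $\sigma$ and uniform on $[0,1]$. For every $\xi\in\mathbb R^d$,*

$$\frac1d\sum_{k=1}^d\big(1-\cos(\sqrt d\,\xi_k)\big)\le75\;\mathbb E\big[1-\cos(\tau\langle\xi,\sigma\rangle)\big].$$

*Proof.* Let $\eta=\min\{1,\|\xi\|_2^2/4\}$. Since $1-\cos z\le\min\{2,z^2/2\}$, the left-hand side is at most $2\eta$.

We have $\mathbb E\langle\xi,\sigma\rangle^2=\|\xi\|_2^2$ and $\mathbb E\langle\xi,\sigma\rangle^4\le3\|\xi\|_2^4$. By the Paley–Zygmund inequality, $\langle\xi,\sigma\rangle^2\ge\|\xi\|_2^2/4$ with probability at least $3/16$.

For fixed $z$,

$$\mathbb E[1-\cos(\tau z)]=1-\frac{\sin z}z\ge\frac17\min\{1,z^2\}.$$

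For $|z|\le1$ this follows from $\frac{\sin z}z\le1-\frac{z^2}6+\frac{z^4}{120}$. For $|z|\ge1$ it follows from $\frac{\sin z}z\le\sin1<\frac67$.

The expectation in the lemma is therefore at least $3\eta/112$, and $75\cdot3/112>2$. ∎
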